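# An Exact Limit on Rotational Actuator Drift for Deterministic Sampled-Data Tracking in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper determines how fast an actuator misalignment can drift before trajectory tracking becomes impossible. The question comes from adaptive modified RISE (AM-RISE) quadrotor control, which bounds the rate of the actuator uncertainty but not its size. The position loop is modeled as a fully actuated double integrator in three dimensions. Its input matrix is an unknown rotation that is constant during each sampling period and turns by at most $\theta$ between periods. Under bounded disturbances, a deterministic controller can guarantee bounded tracking error if and only if
$$\theta<\theta_\star=\arccos\frac{2\sqrt2-1}{4}\approx62.8^\circ .$$
At or above this angle, every such controller can be put into free fall from a perfectly calibrated start. Below it, the thrust-to-weight ratio needed to hover is of exact order $1/(\theta_\star-\theta)$. The limit is caused by sampling. With continuous acceleration feedback and known rate bounds on the rotation and the disturbance, exponential tracking is possible at every drift rate.

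## I. INTRODUCTION

Quadrotors must follow trajectories even when the force they produce differs from the force commanded. Robust integral of the sign of the error (RISE) feedback rejects smooth disturbances with a continuous input, either asymptotically [2] or exponentially [3]. The AM-RISE design of Johnston, Arrafi, Kidambi and Tiwari [1] also addresses an uncertain input matrix $I+\Delta(t)$. It adds a term proportional to the input magnitude to the input rate, with a gain $\alpha_F$ no smaller than a bound on $\|\dot\Delta\|$.

Assumption 3 of [1] is unusual because it restricts only $\dot\Delta$. The size of $\Delta$ never enters the analysis, since the term $\Delta\dot F$ is absent from the error system [1, Eq. (17)]. Read literally, the assumption lets the input matrix become singular, which rules out tracking. It also lets the matrix rotate until the control direction is lost while full authority is retained. This second case raises a real question: how much drift can any controller tolerate?

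Constant unknown control directions can be handled by Nussbaum gains [4], unmixing sets [5] and monitoring functions [6]. Extremum seeking handles time-varying directions when the dither is fast enough [7]. Exact limits of feedback are known for scalar Lipschitz uncertainty [8], for jump linear systems [9], and for independently drawn random actuation [10], [11]. Recent minimax results concern constant unknown parameters [12], [13]. To our knowledge, none of these works gives the critical drift of an unknown input matrix that is observed only through its action on the commands.

The contributions, for the model of Section II, are as follows:

1) The critical drift for deterministic sampled controllers is found exactly, including the boundary case (Theorems 1 and 2).
2) Below the critical drift, the thrust needed to hover is determined up to an absolute constant factor (Theorems 1 and 2).
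3) With continuous acceleration feedback and known rate bounds, every drift rate $\delta$ is tolerable. An input satisfying $\|\dot u\|\le\alpha\|u\|+O(1)$ suffices for every $\alpha>\delta$ and for no $\alpha<\delta$ (Theorem 3). This is the Euclidean counterpart of the gain condition in [1].

Three existing ideas are used. The inner loop maintains a set of models consistent with the data, as in [13]. The outer loop uses Blackwell's approachability argument [14]. Theorem 3 adapts the monitoring functions of [6].

Section II gives the model, and Section III develops the geometry of the uncertainty and the controller. Section IV proves the theorems. Section V gives numerical values, and Section VI concludes.

## II. MATHEMATICAL MODEL

### A. ERROR DYNAMICS

As in the position loop of [1], the commanded force per unit mass $u\in\mathbb R^3$ is treated as a free input. Drag, motor lag and attitude dynamics are omitted. The tracking error $\xi=P-P_d$ obeys
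$$\ddot\xi=R(t)u+d(t),\tag{1}$$
where $R=I+\Delta$. The measurable, locally bounded signal $d$ collects gravity, $-\ddot P_d$ and external disturbances. Hovering corresponds to $d\equiv-ge_3$. All norms are Euclidean or induced by the Euclidean norm.

### B. ACTUATOR DRIFT

For $R,R'\in SO(3)$, let $\operatorname{dist}(R,R')\in[0,\pi]$ be the rotation angle of $R'R^T$. Let $h>0$ be the sampling period.

*Assumption 1:* On $[kh,(k+1)h)$, $u(t)=u_k$ and $R(t)=R_k\in SO(3)$. Moreover, $\operatorname{dist}(R_k,R_{k+1})\le\theta$ for a known $\theta\ge0$.

Define the critical angle and the margin by
$$\cos\frac{\theta_\star}{2}=\cos^2\frac\pi8=\frac{2+\sqrt2}{4},\qquad\gamma=\theta_\star-\theta.\tag{2}$$
Then $\cos\theta_\star=(2\sqrt2-1)/4=0.4571\ldots$ and $\theta_\star=1.096\ldots$ rad.

### C. ROTATION GEOMETRY

The function $\operatorname{dist}$ is a bi-invariant metric. If the unit quaternions $q,q'$ represent $R,R'$, and $v$ is a unit vector, then
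$$\cos\tfrac12\operatorname{dist}(R,R')=|\langle q,q'\rangle|,\qquad\angle(Rv,R'v)\le\operatorname{dist}(R,R').\tag{3}$$

Write $\operatorname{Rot}(z,t)$ for the rotation through $t$ about the unit vector $z$. An *arc* with center $\hat R$, axis $z$ and half-length $a$ is a set
$$\mathcal A(\hat R,z,a)=\{\operatorname{Rot}(z,t)\hat R:|t|\le a\}.$$
Arcs arise because a measurement $Rv=z$ leaves the rotation about $z$ undetermined.

*Lemma 1:* Let $E\in SO(3)$, let $v,z'$ be unit vectors, and let $b=\angle(Ev,z')<\pi$. Put $E'=TE$, where $T$ is the rotation of least angle taking $Ev$ to $z'$. The rotations taking $v$ to $z'$ are $\operatorname{Rot}(z',t)E'$ with $|t|\le\pi$, and
$$\cos\tfrac12\operatorname{dist}\big(\operatorname{Rot}(z',t)E',E\big)=\cos\frac t2\cos\frac b2.\tag{4}$$

*Proof:* The rotations fixing $z'$ are those about $z'$, which gives the first claim. The rotation $T$ has angle $b$ and an axis orthogonal to $z'$. Hence the quaternion of $\operatorname{Rot}(z',t)T$ has scalar part $\cos(t/2)\cos(b/2)$. ∎

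By (4), one period of drift is shared between a visible tilt $b$ and a hidden rotation $t$.

## III. CONTROL MODEL

The objective is to keep $\xi$ bounded for every drift allowed by Assumption 1.

*Assumption 2:* The command $u_k$ is a deterministic function of the history of $(\xi,\dot\xi)$ on $[0,kh]$. Its memory, regularity and magnitude are unrestricted.

Past accelerations are therefore available to the controller.

### A. PROPAGATION OF THE UNCERTAINTY

For a unit target direction $s$, the *elevation* of a unit vector $z$ is $y(z)=\arcsin(s^Tz)$. The next two lemmas bound, from opposite sides, how much uncertainty can survive while the elevation of the force stays low.

#### 1) Uncertainty That Can Be Preserved

*Lemma 2:* Let $\mathcal A=\mathcal A(\hat R,z,a)$ and $\theta\le\pi$. Suppose that $a,r,b,a'\in[0,\pi/2]$ satisfy
$$\sin r\le\cos y(z)\,\sin a,\qquad\cos\frac b2\cos\frac{a'}2\ge\cos\frac\theta2.\tag{5}$$
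For every unit vector $v$ there is an arc $\mathcal A'=\mathcal A(\hat R',z',a')$ such that:

- every member of $\mathcal A'$ takes $v$ to $z'$;
- every member of $\mathcal A'$ is within $\theta$ of a member of $\mathcal A$;
- $|y(z')|\le\max\{0,\pi/2-r-b\}$.

*Proof:* Let $p(t)=(\operatorname{Rot}(z,t)\hat R)^Ts$. These are unit vectors, and
$$\|p(a)-p(-a)\|=2\cos y(z)\sin a\ge2\sin r.$$
Thus $\|p(a)+p(-a)\|\le2\cos r$. Either $p(t)^Tv$ vanishes somewhere on $[-a,a]$, or it has constant sign. In the second case $|p(t)^Tv|\le\cos r$ at one endpoint. In both cases some $E\in\mathcal A$ has $|y(Ev)|\le\pi/2-r$.

Obtain $z'$ by moving $Ev$ along a meridian toward the plane $s^\perp$, through the angle $\min\{b,|y(Ev)|\}$. Take $\hat R'=E'$ from Lemma 1. By (4) and (5), all of $\mathcal A'$ lies within $\theta$ of $E$. ∎

#### 2) Uncertainty That Can Be Removed

For the rest of this section, assume $\gamma>0$ and put $\vartheta=\theta+\gamma/2=\theta_\star-\gamma/2$. The extra $\gamma/2$ will absorb the measurement error caused by $d$.

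*Lemma 3:* Let $\mathcal A=\mathcal A(\hat R,z,a)$ with $a\le\vartheta$, and let $v=\hat R^Ts$. Let $z'$ be a unit vector of elevation $y\le1/20$. Suppose that
$$\mathcal C=\{R\in SO(3):Rv=z',\ \operatorname{dist}(R,\mathcal A)\le\vartheta\}$$
is nonempty. Then exactly one endpoint $E$ of $\mathcal A$ has $b:=\angle(Ev,z')\le\vartheta$. With $E'$ as in Lemma 1,
$$\mathcal C=\mathcal A(E',z',a'),\qquad\cos\frac{a'}2\cos\frac b2=\cos\frac\vartheta2.\tag{6}$$
Furthermore, $a'\le\vartheta$ and
$$a'\le a+y-\gamma/2.\tag{7}$$

*Proof:* *Step 1: the member of $\mathcal A$ nearest to any $R\in\mathcal C$ is an endpoint.* Let $q$ and $\hat q$ represent $R$ and $\hat R$. Put
$$f(\tau)=\langle q,(\cos\tau+z\sin\tau)\hat q\rangle,\qquad|\tau|\le a/2.$$
This is a linear combination of $\cos\tau$ and $\sin\tau$, and $\max|f|\ge\cos(\vartheta/2)$. If the maximum is attained at an interior point $\tau_0$, then $f(\tau)=f(\tau_0)\cos(\tau-\tau_0)$. This gives
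$$f(0)^2\ge\cos^4(\theta_\star/2)>0.53.$$
However, $\angle(Rv,\hat Rv)=\pi/2-y$, so (3) gives $f(0)^2\le(1+\sin y)/2\le0.525$, a contradiction.

*Step 2: only one endpoint is possible.* The endpoints take $v$ to $z_\pm=\operatorname{Rot}(z,\pm a)s$. By Rodrigues' formula,
$$\tfrac12(z_++z_-)=(\cos a)s+(1-\cos a)(z^Ts)z.$$
The component of this vector along $s$ lies in $[0,1]$. Its component orthogonal to $s$ has norm at most $(1-\cos a)/2<0.272$. Its inner product with $z'$ is therefore less than $0.05+0.272<\cos\vartheta$. Hence $z_+$ and $z_-$ cannot both lie within $\vartheta$ of $z'$.

By Step 1 and (3), $\mathcal C$ consists of the rotations within $\vartheta$ of a single endpoint $E$ that take $v$ to $z'$. Lemma 1 now gives (6), which implies $a'\le\vartheta$.

*Step 3: the new half-length.* Since $\angle(Ev,s)\le a$, we have $b\ge\pi/2-y-a$. The inequality $\cos x\cos x'\le\cos^2\frac{x+x'}2$ and (6) give $a'+b\le X(\vartheta)$, where
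$$\cos^2\frac{X(\vartheta)}4=\cos\frac\vartheta2,\quad\text{equivalently}\quad\sin\frac{X(\vartheta)}4=\sqrt2\sin\frac\vartheta4.$$
By (2), $X(\theta_\star)=\pi/2$. Also $X'(\vartheta)=\sqrt2\cos(\vartheta/4)/\cos(X/4)\ge1$. Thus $a'+b\le\pi/2-\gamma/2$, and (7) follows. ∎

### B. CLOSED-LOOP DESIGN

Suppose $\|d(t)\|\le D$ for a known $D>0$. Replacing $t$ by $t/h$ and $\xi$ by $\xi/h^2$, we take $h=1$ here and in Proof 2. Time is divided into blocks of $N$ periods, each with a fixed target $s$. The constants $K,w_\circ,U,N,S,\kappa$ are specified in Condition 1.

#### 1) Direction Loop

The command is $u_k=Uw_kv_k$, with $\|v_k\|=1$ and a weight $w_k\le1$. After each period the controller computes
$$\nu_k=\dot\xi(k+1)-\dot\xi(k),\qquad z_k=\nu_k/\|\nu_k\|.$$
Each block starts a new *round*, defined as follows.

- **Calibrate.** Apply the directions $e_1$ and then $e_2$, both with weight $w_\circ$. Call the measured directions $z^-$ and $z$. Choose $\hat R\in SO(3)$ with $\hat Re_2=z$ and with $\hat Re_1$ equal to the normalized projection of $z^-$ onto $z^\perp$. Store $\mathcal A(\hat R,z,\vartheta)$.
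- **Aim.** Given the stored arc $\mathcal A(\hat R,z,a)$, apply
$$v_k=\hat R^Ts,\qquad w_k=e^{-Ka}.\tag{8}$$
If $y(z_k)\le1/20$, store the arc (6) with $z'=z_k$ and aim again. Otherwise the round is complete, and a new one starts.

The last round is cut off when the block ends.

#### 2) Position Loop

At the start of each block, set $s=-\sigma/\|\sigma\|$, or any unit vector if $\sigma=0$. Here
$$\sigma=\dot\xi+\chi(\xi).\tag{9}$$
Initially $\chi\equiv0$. From the first block start at which $\|\dot\xi\|\le2S$ onward, $\chi(\xi)$ is the projection of $\kappa\xi$ onto the closed ball of radius $4S$ about the origin.

## IV. STABILITY ANALYSIS

The following gains are used when $\gamma>0$.

*Condition 1 (Control Gains):* Let $K=21$ and $w_\circ=e^{-K\theta_\star}/(5K)$. Let
$$U=\frac{16D}{w_\circ\gamma},\quad N=\Big\lceil\frac4{w_\circ\gamma}\Big\rceil,\quad W=2NU,\quad S=\frac{W^2}{2ND},\quad\kappa=\frac D{11S}.$$

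*Theorem 1 (Lower Bound):* Fix a controller satisfying Assumption 2, an initial state, and a disturbance, which the controller may know. There is a sequence $(R_k)$ satisfying Assumption 1, with $R_0=I$, such that:

(a) if $\theta\ge\theta_\star$, then $e_3^TR_ku_k=0$ for all $k\ge3$;

(b) if $\theta<\theta_\star$, then $|e_3^TR_ku_k|\le(4\gamma+2^{1-k})\|u_k\|$ for all $k$.

In particular, let $d\equiv-ge_3$. In case (a), the vertical acceleration is $-g$ from time $3h$ onward. In case (b), bounded error requires
$$\limsup_{k\to\infty}\|u_k\|\ge\frac g{4\gamma}.\tag{10}$$

*Proof 1:* We may assume $\theta\le\theta_\star$. Take $s=e_3$. We first construct the responses seen by the controller, and then a drift that produces them.

When the controller issues $u_k$, put $v_k=u_k/\|u_k\|$, or $v_k=e_1$ if $u_k=0$. Choose a unit vector $z_k$ as described next, and let $\ddot\xi=\|u_k\|z_k+d$ during that period. This determines $u_{k+1}$.

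Start with $z_0=v_0$ and $\mathcal A_0=\mathcal A(I,z_0,0)$. For $k\ge1$, obtain $z_k$ and $\mathcal A_k$ by applying Lemma 2 to $\mathcal A_{k-1}$ and $v_k$. The parameters are as follows.

*Case (a).* Use this table.

| $k$ | $r$ | $b$ | $a'$ | Resulting bound on $\lvert y(z_k)\rvert$ |
|---|---|---|---|---|
| $1$ | $0^\circ$ | $45^\circ$ | $45^\circ$ | $45^\circ$ |
| $2$ | $30^\circ$ | $39^\circ$ | $50^\circ$ | $21^\circ$ |
| $\ge3$ | $45^\circ$ | $45^\circ$ | $45^\circ$ | $0^\circ$ |

Conditions (5) follow from (2), from $\cos45^\circ\sin45^\circ=\sin30^\circ$, and from
$$\cos19.5^\circ\cos25^\circ>0.854>\cos\tfrac{\theta_\star}2,\qquad\cos21^\circ\sin50^\circ>0.715>\sin45^\circ.$$

*Case (b).* The claim is trivial for $\gamma\ge1/4$, so let $\gamma<1/4$. Use $a'=\pi/4$ and $b=\pi/4-2\gamma$. The second condition in (5) holds because
$$\begin{aligned}\cos\tfrac\pi8\cos(\tfrac\pi8-\gamma)-\cos\tfrac\theta2
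&=\frac{\sin\gamma}{2\sqrt2}-\sin\tfrac{\theta_\star}2\sin\tfrac\gamma2-\cos\tfrac{\theta_\star}2\,(\cos\tfrac\gamma2-\cos\gamma)\\
&\ge(0.349-0.261-0.081)\gamma>0.\end{aligned}$$
Here we used $\cos\frac\gamma2-\cos\gamma\le3\gamma^2/8$.

Write $Y_k=|y(z_k)|$. For $k=1$ take $r=0$, which gives $Y_1\le\pi/4+2\gamma$. For $k\ge2$ take $r=\pi/4-Y_{k-1}/2$. This satisfies (5), since $\cos Y\ge\cos\frac Y2-\sin\frac Y2$ on $[0,\pi/2]$. Therefore $Y_k\le Y_{k-1}/2+2\gamma$, and so $Y_k\le4\gamma+2^{1-k}$.

*Existence of the drift.* Every member of $\mathcal A_k$ is within $\theta$ of a member of $\mathcal A_{k-1}$. Selecting backward gives, for each $n$, rotations $R_k\in\mathcal A_k$ that obey the drift bound up to time $n$. The sequences with this property form nested, nonempty, closed subsets of the compact space $\prod_k\mathcal A_k$.

Any sequence in their intersection satisfies Assumption 1, $R_0=I$ and $R_kv_k=z_k$. Because the controller is deterministic, this fixed sequence reproduces the constructed trajectory. This proves (a) and (b).

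Finally, if (10) fails, the vertical acceleration is eventually below a negative constant, so $\xi$ is unbounded. ∎

*Theorem 2 (Matching Upper Bound):* Let Assumption 1 hold with $\theta<\theta_\star$, and let $\|d(t)\|\le D$ for a known $D>0$. For every initial state and every unknown $R_0$, the controller of Section III-B with Condition 1 gives
$$\sup_k\|u_k\|\le\frac{CD}\gamma,\qquad\limsup_{t\to\infty}\|\dot\xi\|\le\frac{CDh}{\gamma^3},\qquad\limsup_{t\to\infty}\|\xi\|\le\frac{CDh^2}{\gamma^6},\tag{11}$$
where $C$ is an absolute constant.

*Proof 2:* *Step 1: the disturbance is absorbed into the drift.* All weights lie in $[w_\circ,1]$, and
$$\|\nu_k-Uw_kR_kv_k\|\le D,\qquad\frac D{Uw_k}\le\frac\gamma{16}\le\sin\frac\gamma4.$$
Hence $\nu_k\ne0$ and $\angle(z_k,R_kv_k)\le\gamma/4$. Also,
$$\|\nu_k-Uw_kz_k\|=\big|\|\nu_k\|-Uw_k\big|\le D.\tag{12}$$

Let $\tilde R_k$ be $R_k$ followed by the least rotation taking $R_kv_k$ to $z_k$. Then $\tilde R_kv_k=z_k$ exactly, and $\operatorname{dist}(\tilde R_{k-1},\tilde R_k)\le\vartheta$.

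At the second calibration period, $\tilde R_ke_2=z$, and (3) gives $(\tilde R_ke_1)^Tz^-\ge\cos\vartheta>0$. So the projection of $z^-$ onto $z^\perp$ has a length $\ell\in(0,1]$. Writing $\tilde R_k=\operatorname{Rot}(z,t)\hat R$ with $|t|\le\pi$, we get $\ell\cos t\ge\cos\vartheta$, and hence $|t|\le\vartheta$.

Thus $\tilde R_k$ belongs to the stored arc. By Lemma 3 and induction, every later update is well defined and preserves this property.

*Step 2: progress within a block.* The function $e^{-Ky}-1+K\sin y$ vanishes at $0$. Its derivative $K(\cos y-e^{-Ky})$ is nonpositive for $y\le0$ and nonnegative on $[0,1/20]$. Therefore $e^{-Ky}\ge1-K\sin y$ for $y\le1/20$.

Consider an aiming period with elevation $y\le1/20$, weight $w$ and next weight $w'$. By (7) and (8),
$$w'\ge we^{-Ky}(1+K\gamma/2)\ge w(1-K\sin y)+we^{-K/20}K\gamma/2.$$
Every aiming weight is at least $e^{-K\theta_\star}=5Kw_\circ$. It follows that
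$$w\sin y\ge\frac{w-w'}K+\frac{w_\circ\gamma}2.\tag{13}$$
The period that completes a round has $w\sin y\ge w\sin(1/20)\ge w/K$. A calibration period has $w\sin y\ge-w_\circ$.

Sum $w_ks^Tz_k$ over a complete round containing $j$ periods of type (13). The weights telescope, and since $\gamma<2$ the sum is at least
$$-2w_\circ+5w_\circ+jw_\circ\gamma/2\ge(j+3)w_\circ\gamma/2.$$
Such a round has $j+3$ periods. An unfinished round has at most $j+2$ periods, and its sum is at least
$$-2w_\circ-1/K+jw_\circ\gamma/2\ge(j+2)w_\circ\gamma/2-1.$$
Over a whole block, therefore,
$$\sum_kw_ks^Tz_k\ge\frac{Nw_\circ\gamma}2-1\ge\frac{Nw_\circ\gamma}4.$$
Combining this with (12) gives
$$\sum_ks^T\nu_k\ge4ND-ND=3ND.\tag{14}$$

*Step 3: the position loop.* Consider a block during which $\chi(\xi(t))$ is $D$-Lipschitz in $t$. Within it, $\sigma$ changes by at most $N(U+2D)\le W\le S$. By (14), its total change has component at least $2ND$ along $s$. Its initial and final values $\sigma,\sigma^+$ thus satisfy
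$$\|\sigma^+\|^2\le\|\sigma\|^2-4ND\|\sigma\|+W^2.$$
Consequently,
$$\|\sigma\|\ge S\ \Rightarrow\ \|\sigma^+\|^2\le\|\sigma\|^2-W^2,\qquad\|\sigma\|\le S\ \Rightarrow\ \|\sigma^+\|\le2S.\tag{15}$$

While $\chi\equiv0$, (15) applies, so the switch in (9) occurs in finite time. Just after the switch, $\|\sigma\|\le6S$.

Whenever a subsequent block starts with $\|\sigma\|\le6S$, we have $\|\dot\xi\|\le6S+4S+W\le11S$ throughout that block. Since $\chi$ is $\kappa$-Lipschitz, $\chi(\xi(t))$ is then $D$-Lipschitz. By induction, (15) applies to all later blocks.

Hence $\|\sigma\|\le2S$ at all sufficiently late block starts, and $\|\sigma(t)\|\le3S$ for all large $t$. From $\dot\xi=\sigma-\chi(\xi)$ we obtain, for almost all large $t$,
$$\|\dot\xi\|\le7S,\qquad\frac d{dt}\|\xi\|\le3S-\min\{\kappa\|\xi\|,4S\}.$$
Thus $\limsup\|\xi\|\le3S/\kappa=33S^2/D$. Since $U=O(D/\gamma)$ and $S=O(D/\gamma^3)$, undoing the scaling gives (11). ∎

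With $D=g$, (10) and (11) show that the thrust needed to hover is of exact order $g/\gamma$.

*Remark 1:* If $R_{k-1}$ were revealed after each period, the threshold for producing lift would be $90^\circ$. Below that angle, the command $R_{k-1}^Te_3$ gives lift at least $\cos\theta>0$. At $90^\circ$, any command can be tilted to the horizontal. The reduction to $62.8^\circ$ is due to the one degree of freedom that each measurement misses.

The last result replaces Assumptions 1 and 2 by the continuous acceleration feedback used in [1].

*Theorem 3 (Continuous Feedback):* In (1), let $R(t)\in SO(3)$ and $d(t)$ be Lipschitz, with $\|\dot R\|\le\delta$ and $\|\dot d\|\le L$ for known $\delta,L>0$. Let $\xi,\dot\xi,\ddot\xi$ be measured continuously. For $\alpha\ge0$, consider locally absolutely continuous inputs satisfying
$$\operatorname*{ess\,sup}_{t\ge0}\big(\|\dot u\|-\alpha\|u\|\big)<\infty.\tag{16}$$

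(a) If $\alpha>\delta$, one control law satisfies (16) and drives $\xi,\dot\xi,\ddot\xi$ to zero exponentially, for all such $R,d$ and all initial states.

(b) If $\alpha<\delta$, there are such $R,d$ for which no input satisfying (16) keeps $\ddot\xi$ bounded.

*Proof 3:* (a) Put $c=\delta/\alpha$, $\beta=\arccos c$ and $T=\beta/(2\delta)$. Choose $Q_1,\dots,Q_J\in SO(3)$ so that every rotation $R$ has $\operatorname{dist}(RQ_j,I)\le\beta/2$ for some $j$. On any time interval of length $T$, some index $j$ is then *valid* throughout, meaning that $x^TR(t)Q_jx\ge c\|x\|^2$ for all $x$.

Let $\eta=\ddot\xi+2\dot\xi+\xi$ and $\rho=2+(J\ln2)/T$. Use
$$\dot u=-\frac m\mu Q_j\eta,\qquad\dot\mu=-\rho\mu,\qquad m=\alpha\|u\|+\frac{1+L+\|2\ddot\xi+\dot\xi\|+\rho\|\eta\|}c,$$
with $\mu(0)=1+\|\eta(0)\|$. Whenever $\|\eta\|$ reaches $\mu$, double $\mu$ and advance $j$ cyclically. Thus $\|\eta\|\le\mu$ and $\|\dot u\|\le m$. Between switches the vector field is locally Lipschitz, and its growth along solutions is at most linear. So there is no finite escape.

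We have $\dot\eta=R\dot u+\dot Ru+\dot d+2\ddot\xi+\dot\xi$. While a valid index is active and $\eta\ne0$, this gives
$$\frac d{dt}(\|\eta\|-\mu)\le\Big(\frac{cm}\mu+\rho\Big)(\mu-\|\eta\|)-1$$
almost everywhere. The right side is negative near $\|\eta\|=\mu$, so an index is not abandoned while it remains valid.

There are therefore at most $J$ switches in any interval of length $T$. This gives $\|\eta\|\le\mu\le2^J\mu(0)e^{-2t}$. Hence $\xi,\dot\xi,\ddot\xi$ decay exponentially, and (16) follows from $\|\dot u\|\le m$.

(b) Take $R(t)=\operatorname{Rot}(e_1,\delta t)$ and $d(t)=-Lte_3$. If $\ddot\xi$ is bounded, then $u=LtR^Te_3+O(1)$. For fixed $\tau\in(0,\pi/\delta)$, (16) yields
$$2Lt\sin(\delta\tau/2)+O(1)=\|u(t+\tau)-u(t)\|\le\alpha Lt\tau+O(1).$$
Letting $t\to\infty$ and then $\tau\to0$ gives $\alpha\ge\delta$. ∎

## V. NUMERICAL RESULTS

Table 1 illustrates the threshold and is not used in the proofs. Suppose that measurements are exact, the arc has a horizontal axis, and the controller aims vertically from its center. Returning a horizontal force with the least tilt changes the half-length according to
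$$\cos\frac{a'}2\,\cos\frac{90^\circ-a}2=\cos\frac\theta2.\tag{17}$$

**TABLE 1:** Iterates of (17) in degrees, starting from $a=\theta$.

| Step | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\theta=60^\circ$ | 60.0 | 52.6 | 47.8 | 43.6 | 39.2 | 33.0 | 19.7 |
| $\theta=\theta_\star$ | 62.8 | 57.2 | 54.3 | 52.5 | 51.3 | 50.5 | 49.8 |

At $60^\circ$, a seventh horizontal response would need a tilt of $70.3^\circ$, so the controller obtains lift. At $\theta_\star$, the iterates approach the fixed point $45^\circ$ and lift is denied forever. By (10), hovering requires a thrust-to-weight ratio above $5.1$ at $\theta=60^\circ$ and above $17$ at $\theta=62^\circ$.

## VI. CONCLUSION

A rate bound on rotational actuator uncertainty is enough for tracking under continuous acceleration feedback. Under deterministic sampled feedback, with the rotation constant during each period, it is enough exactly when the drift per period is below $\arccos((2\sqrt2-1)/4)$. The required thrust grows as the inverse of the distance to this limit.

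The constant $C$ in Theorem 2 is very large, so the controller establishes the limit rather than a practical tuning. The two error exponents in (11) are not claimed to be optimal. Randomized controllers, drift within a sampling period and motor lag lie outside the model and may have different thresholds.
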